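\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}_{a_0,S}}
\newcommand{\mm}{\mathfrak{m}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{When Is the Cylinder the Best Dendrite? Sharp Thresholds for Transient Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
At which times, and over which distances, does a cylindrical dendrite carry the largest signal? Consider unbranched passive fibers of revolution with given length, bounded area and radius at least $a_0$, stimulated at the soma. Henrot and Privat showed that the cylinder of radius $a_0$ has the slowest asymptotic decay when the membrane conductances of the soma and of the fiber satisfy $G_s\le G_m$. We determine how far this extends to the potential itself. At the soma, this cylinder maximizes the impulse response at every time if and only if $G_s\le G_m$. At the sealed end, for $G_s=G_m$, it maximizes the impulse response exactly from a critical time onwards. In that case it maximizes the peak of the response if and only if its electrotonic length is at most a critical value. This value is about $1.048$ without a soma and never exceeds $\operatorname{arccosh}3$.
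\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
Does the dendrite whose signal decays most slowly also deliver the largest signal? Henrot and Privat \cite{HP} proposed to explain the shape of dendrites by an optimization principle, and proved that the thinnest admissible cylinder minimizes the exponential rate of decay of the potential. A neuron, however, responds to the value of the potential at a finite time, and above all to its peak. These quantities involve the whole spectrum of the fiber.

We keep the model and the admissible shapes of \cite{HP} and take the potential itself as the criterion. Two effects now compete. A thicker fiber has a smaller axial resistance, but it has more membrane to charge. Our aim is to locate exactly the point where the first effect starts to win.

\subsection{The mathematical model}
The fiber has length $\ell$ and radius $a(x)$. It is sealed at $x=\ell$ and attached at $x=0$ to a soma of area $A_s\ge0$, which receives a current $i_0$. The potential $v=v_a$ starts from rest and solves
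\begin{equation}\label{model}
\left\{\begin{array}{l}
\frac1{2R_a}(a^2v_x)_x=a\sqrt{1+a'^2}\,(C_mv_t+G_mv),\\[1mm]
\frac{\pi a(0)^2}{R_a}v_x(0,t)=A_s\big(C_mv_t(0,t)+G_sv(0,t)\big)-i_0(t),\\[1mm]
v_x(\ell,t)=0,
\end{array}\right.
\end{equation}
where $R_a,C_m,G_m>0$ and $G_s\ge0$. Given $a_0>0$ and $S>a_0\ell$, the admissible class is
\[
\A=\Big\{a\in W^{1,\infty}(0,\ell):\ a\ge a_0,\ \int_0^\ell a\sqrt{1+a'^2}\d x\le S\Big\}.
\]
\emph{The cylinder} always means $a\equiv a_0$. Its electrotonic length and the relative area of the soma are
\[
L=\ell\sqrt{2R_aG_m/a_0},\qquad \alpha=\frac{A_s}{2\pi a_0\ell}.
\]
From now on, time is measured in the unit $2R_aC_m\ell^2/a_0$.

A \emph{stimulus} is either the Dirac mass $\delta$ at $t=0$, or a locally bounded function $i_0\ge0$ on $[0,\infty)$ with $\int_0^ti_0>0$ for all $t>0$. We call it \emph{log-concave} if it is $\delta$ or a log-concave function. Steps, rectangular pulses and the synaptic currents $te^{-\kappa t}$ are examples.

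\subsection{The optimization problems}
\subsubsection{The criteria}
We maximize over $\A$ the potentials $v_a(0,t)$ and $v_a(\ell,t)$ at a given time. By reciprocity, the second is also the potential at the soma when the current is injected at the tip. For $i_0=\delta$ we also maximize the peak and the integral of the transmitted signal,
\[
\Pi(a)=\max_{t>0}v_a(\ell,t),\qquad J(a)=\int_0^\infty v_a(\ell,t)\d t.
\]
Local maximizers are understood in $W^{1,\infty}$.

\subsubsection{The main results}
\begin{theorem}\label{soma}
Let $A_s>0$.
\begin{enumerate}
\item If $G_s\le G_m$, then $v_a(0,t)<v_{a_0}(0,t)$ for every stimulus, every $a\in\A\setminus\{a_0\}$ and every $t>0$.
\item If $G_s>G_m$ and $i_0=\delta$, there is $a\in\A$ such that $v_a(0,t)>v_{a_0}(0,t)$ for all large $t$.
\end{enumerate}
\end{theorem}

Taking $i_0=\delta$ and $t\to\infty$ in the first part gives back the eigenvalue inequality of \cite{HP}. The second part shows that the hypothesis on the conductances cannot be weakened.

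We next consider a uniform membrane, $G_s=G_m$. All shapes then have the same rate of decay, so that the criterion of \cite{HP} does not distinguish between them.

\begin{theorem}\label{tip}
Let $G_s=G_m$ and let the stimulus be log-concave. There is $t_*\in(0,\infty]$, independent of $S$ and given by \eqref{tstar}, such that:
\begin{enumerate}
\item if $t\ge t_*$, the cylinder is the unique maximizer of $v_a(\ell,t)$ in $\A$;
\item if $0<t<t_*$, it is not even a local maximizer.
\end{enumerate}
For $i_0=\delta$, the time $t_*=t_*(\alpha)$ is finite and depends only on $\alpha$. Moreover $t_*(0)=-1/(4\log q_*)\approx0.3033$, where $q_*\approx0.43855$ is the smallest positive root of
\begin{equation}\label{theta}
\sum_{n\ge1}\big(1+2(-1)^n\big)\,n^2q^{n^2}=0.
\end{equation}
\end{theorem}

\begin{theorem}\label{peak}
Let $i_0=\delta$.
\begin{enumerate}
\item Let $G_s=G_m$. There is $L_*=L_*(\alpha)>0$ such that the cylinder is the unique maximizer of $\Pi$ in $\A$ if $L\le L_*$, and is not a local maximizer if $L>L_*$. One has
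\[
\cosh L_*+\alpha L_*\sinh L_*\le3,
\]
and $L_*(0)\approx1.048$ is given by \eqref{Lzero}.
\item Let $G_s\ge0$ be arbitrary and put $\tilde\alpha=\alpha G_s/G_m$. The cylinder is the unique maximizer of $J$ in $\A$ if
\begin{equation}\label{steady}
3(\cosh y+\tilde\alpha L\sinh y)\ge\cosh L+\tilde\alpha L\sinh L\quad\text{for all }|y|\le L,
\end{equation}
and is not a local maximizer otherwise. For $\tilde\alpha=0$ the condition reads $L\le\operatorname{arccosh}3\approx1.763$.
\end{enumerate}
\end{theorem}

Privat \cite{P} studied the criteria of \cite{HP} for a fiber sealed at both ends. Tapers which optimize the steady transfer of current were computed in \cite{CBS} and derived from an asymptotic approximation in \cite{BC}. For the related problem of sizing electrical wires, the classical criteria are the first moment of the response \cite{FD} and its dominant time constant \cite{VBE}. We know of no published characterization of the optimality of the cylinder for the transient potential or for its peak.

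\begin{remark}
It is also stated in \cite{HP} that $a_0$ minimizes the ratio $T(a)=J(a)^{-1}\int_0^\infty v_a(0,t)\d t$. This cannot hold as stated. For a constant radius $a$ one has $T=\cosh(\ell\sqrt{2R_aG_m/a})$, which decreases with $a$. (The interval produced by the change of variable in \cite{HP} depends on $a$.) We do not use that statement and do not study $T$. Theorem \ref{peak}(2) says exactly when the cylinder is optimal for its denominator.
\end{remark}

\subsection{Notation}
Put $b(x)=a(\ell x)/a_0\ge1$, $\varepsilon=a_0/\ell$ and
\begin{equation}\label{mr}
m=b\sqrt{1+\varepsilon^2b'^2},\quad r=b^{-2},\quad \beta=\alpha L^2(1-G_s/G_m),\quad j(t)=e^{L^2t}i_0(t).
\end{equation}
Then $V(x,t)=e^{L^2t}v_a(\ell x,t)$ solves $mV_t=(V_x/r)_x$ on $(0,1)$, with $V_x=0$ at $x=1$ and $\alpha V_t=V_x/r+\beta V+cj$ at $x=0$. The constant $c>0$ does not depend on $a$.

More generally, a \emph{cable} is a pair $(m,r)$ of measurable functions on $(0,1)$ lying between two positive constants. Set $\mm=\alpha\delta_0+m\d x$ and $M=\mm([0,1])$. Let $k^\beta(x,y,t)$ be the heat kernel in $L^2(\mm)$ of the form
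\begin{equation}\label{form}
\int_0^1\frac{\varphi'^2}{r}\d x-\beta\varphi(0)^2,\qquad\varphi\in H^1(0,1).
\end{equation}
With $*$ denoting convolution in time, the solution of \eqref{model} is
\begin{equation}\label{rep}
v_a(\ell x,t)=c\,e^{-L^2t}\big(k^\beta(0,x,\cdot)*j\big)(t).
\end{equation}
For $\beta=0$ we write $k$ for the kernel and $0=\nu_0<\nu_1<\cdots$ for the eigenvalues. By the min-max principle, $\nu_n$ is comparable to $n^2$. We put
\[
w(t)=k(0,1,t),\qquad W=w*j.
\]
The functions $k_0,w_0,W_0$ are those of the cylinder $m=r=1$.

Finally, let $u$ and $\chi$ be the solutions of $(\varphi'/r)'=sm\varphi$ such that
\[
u(1)=1,\quad (u'/r)(1)=0,\qquad\chi(0)=1,\quad(\chi'/r)(0)=\alpha s.
\]
Their Wronskian is $D(s)=(\chi'u-\chi u')/r=s\int u\d\mm$. A hat denotes the Laplace transform in time. The usual formula for Green's function gives
\begin{equation}\label{green}
\hat k(x,y,s)=\frac{\chi(x)u(y)}{D(s)}\quad(x\le y),\qquad \hat k^\beta(0,y,s)=\frac{u(y)}{D(s)-\beta u(0)}.
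\end{equation}

\section{Maximization of the potential at the soma}

We use the membrane area as the space variable, in the spirit of parabolic symmetrization \cite{B}. Recall Bernstein's theorem: a function $F$ on $(0,\infty)$ is the Laplace transform of a nonnegative measure if and only if it is completely monotone, that is, $(-\partial_s)^nF\ge0$ for all $n\ge0$.

\begin{lemma}\label{diag}
If $a\in\A\setminus\{a_0\}$, then $k(0,0,t)<k_0(0,0,t)$ for all $t>0$.
\end{lemma}

\begin{proof}
The variable $y=\int_0^xm$ ranges over $[0,\sigma]$ with $\sigma>1$. Put $\rho(y)=m(x)/r(x)\ge1$. For $s>0$, let $G(y)=\hat k(0,x,s)$ and $Q=-\rho G'$. Then
\[
Q'=-sG,\qquad Q(0)=1-\alpha sG(0),\qquad Q(\sigma)=0.
\]
Hence the functions $Z_n=(-\partial_s)^nQ$ satisfy
\[
-\rho Z_n''+sZ_n=nZ_{n-1},\qquad Z_n(0)-\alpha Z_n'(0)=\delta_{n,0},\qquad Z_n(\sigma)=0,
\]
with $Z_{-1}=0$. By the maximum principle and induction, $Z_n\ge0$. So $Q(y)$ is completely monotone in $s$.

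Let $G_0,Q_0$ be the same functions for the cylinder, defined on $[0,1]$. We have $(QG_0-Q_0G)'=-(1-1/\rho)QQ_0$. Integration over $[0,1]$ gives
\begin{equation}\label{ident}
G_0(0)-G(0)=Q(1)G_0(1)+\int_0^1\Big(1-\frac1\rho\Big)QQ_0\d y.
\end{equation}
The integral is completely monotone in $s$.

Next, $Q(1)/s=\int_1^\sigma G\d y$ is the transform of
\[
N(t)=\int_{\{y(x)>1\}}k(0,x,t)\,m(x)\d x.
\]
Since $Q(1)$ is completely monotone, $N$ is nonnegative and nondecreasing. It is analytic for $t>0$ and tends to $(\sigma-1)/M>0$, so it is positive for all $t>0$. Finally, $sG_0(1)$ is the transform of $w_0'$, which is positive by Lemma \ref{sum} below. Therefore \eqref{ident} yields
\[
k_0(0,0,t)-k(0,0,t)\ge(w_0'*N)(t)>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{soma}]
Let $p(t)=k(0,0,t)$. By the eigenfunction expansion and Parseval's identity, $0<p\le1/\alpha$. By \eqref{green}, $\hat k^\beta(0,0,\cdot)=\hat p/(1-\beta\hat p)$, so that
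\[
k^\beta(0,0,\cdot)=p+\beta\,p*p+\beta^2p*p*p+\cdots.
\]
If $G_s\le G_m$, then $\beta\ge0$, and the first claim follows from Lemma \ref{diag} and \eqref{rep}.

If $G_s>G_m$, then $\beta<0$ and the lowest eigenvalue of \eqref{form} is positive. We use oscillating profiles, an idea from \cite{P}. Fix $\kappa>0$ with $a_0\ell\sqrt{1+\varepsilon^2\kappa^2}<S$. Take sawtooth functions $b_n$ with $1\le b_n\le1+1/n$ and $|b_n'|=\kappa$ almost everywhere. They are admissible for large $n$, and $r_n\to1$, $m_n\to\sqrt{1+\varepsilon^2\kappa^2}>1$ uniformly. Testing the Rayleigh quotient with the first eigenfunction of the cylinder shows that, for large $n$, the lowest eigenvalue is strictly smaller than that of the cylinder. First eigenfunctions do not vanish at $0$, so the second claim follows.
\end{proof}

\section{Maximization of the potential at the sealed end}

\subsection{Introduction}
Until the proof of Theorem \ref{peak}(2) we assume $G_s=G_m$ and a log-concave stimulus. Then $v_a(\ell,t)=ce^{-L^2t}W(t)$, and $j$ is log-concave too. The proof has four steps.
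\begin{description}
\item[1st step] We write $w$ as a multiple of a distribution function and compute its first variation at the cylinder.
\item[2nd step] A concavity property shows that the first-order condition at the cylinder is sufficient for global optimality.
\item[3rd step] We show that once this condition holds, it holds at all later times. This rests on total positivity and on a reflection formula across the soma.
\item[4th step] We deduce the theorems and compute the constants.
\end{description}

\subsection{Use of the Laplace transform}
Let $E_1,E_2,\dots$ be independent exponential random variables of mean one, and put $\tau=\sum_{n\ge1}E_n/\nu_n$. Representations of the following kind are classical for hitting times \cite{Ke}.

\begin{lemma}\label{sum}
For every cable, $w(t)=M^{-1}\mathbb P(\tau\le t)$. The function $w'$ is continuous, bounded, log-concave and positive on $(0,\infty)$, and it tends to $0$ at both ends.
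\end{lemma}

\begin{proof}
The function $D$ is entire of order at most $1/2$, and $D'(0)=M$. Its zeros are the $-\nu_n$. They are simple, since $1/D=\hat w$ is a value of the resolvent kernel of a self-adjoint operator. Hadamard's factorization theorem gives
\begin{equation}\label{prod}
D(s)=Ms\prod_{n\ge1}(1+s/\nu_n),
\end{equation}
which proves the formula. The partial sums of $\tau$ have log-concave densities. By Fourier inversion these converge uniformly on $\R$ to the density of $\tau$, which is continuous and vanishes at infinity. This density is positive on $(0,\infty)$ because $\mathbb P(\tau-E_1/\nu_1<t)>0$ for every $t>0$.
\end{proof}

It follows that $W_0'=w_0'*j$ is continuous, log-concave and positive on $(0,\infty)$.

For the cylinder, with $z=\sqrt s$,
\[
u(x)=\cosh z(1-x),\quad\chi(x)=\cosh zx+\alpha z\sinh zx,\quad D=z\sinh z+\alpha s\cosh z.
\]
We define
\begin{gather*}
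R(x,t)=3k_0(x,x,t)-2k_0(1,1,t),\\
\Phi(x,\cdot)=W_0'*R(x,\cdot),\qquad\Psi(x,\cdot)=W_0'*k_0(x,x,\cdot).
\end{gather*}
Since $0<k_0(x,x,t)\le C(1+t^{-1/2})$, the functions $\Phi$ and $\Psi$ are continuous on $[0,1]\times(0,\infty)$. Moreover $\Psi>0$ and $\Phi(1,t)=\Psi(1,t)>0$. From $2u(x)\chi(x)=\chi(1)+\chi(2x-1)$ we get
\begin{equation}\label{Rhat}
\hat R(x,s)=\frac{3\chi(2x-1)-\chi(1)}{2D(s)}.
\end{equation}

\begin{lemma}\label{var}
Let $\theta\mapsto(m_\theta,r_\theta)$ be a curve of cables, of class $C^1$ in $L^\infty\times L^\infty$, with $m_0=r_0=1$. Then $w_\theta(t)$ is of class $C^1$ in $(\theta,t)$ for $t\ge0$. With dots denoting derivatives at $\theta=0$,
\[
\dot w=-w_0'*\int_0^1\Big[\dot m\,k_0(x,x,\cdot)+\dot r\,\big(k_0(1,1,\cdot)-k_0(x,x,\cdot)\big)\Big]\d x.
\]
\end{lemma}

\begin{proof}
The function $u_\theta\chi_\eta'/r_\eta-\chi_\eta u_\theta'/r_\theta$ equals $D_\theta$ at $x=0$ and $D_\eta$ at $x=1$. Integrate its derivative, divide by $\theta-\eta$ and let $\eta\to\theta$. This gives
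\begin{equation}\label{dD}
\partial_\theta D=\int_0^1\Big(s\,u\chi\,\partial_\theta m-\frac{u'\chi'}{r^2}\,\partial_\theta r\Big)\d x.
\end{equation}
For the cylinder, $-u'\chi'=s(\chi(1)-u\chi)$. Hence, by \eqref{green},
\begin{equation}\label{dlog}
\frac{\dot D}{D}=s\int_0^1\Big[\dot m\,\hat k_0(x,x,s)+\dot r\,\big(\hat k_0(1,1,s)-\hat k_0(x,x,s)\big)\Big]\d x.
\end{equation}
Since $\hat w=1/D$, this is the Laplace transform of the claimed identity. Appendix \ref{app} justifies differentiating under the inversion integral.
\end{proof}

\subsection{From local to global optimality}
We pass to the logarithms of the coefficients, as is done for the first moment in \cite{FD}. The next lemma combines a spectral convexity of Kingman's type \cite{Ki} with the argument of Yu \cite[Theorem 1]{Y} for weighted sums of random variables. It uses Pr\'ekopa's theorem \cite{Pr}, which says that marginals of log-concave functions are log-concave.

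\begin{lemma}\label{conc}
Let $(m,r)$ be a cable and let $W_\theta$ correspond to $(m^\theta,r^\theta)$. For every $t>0$, the function $\theta\mapsto\log W_\theta(t)$ is concave.
\end{lemma}

\begin{proof}
For the cable $(m^\theta,r^\theta)$, put $\xi_0(\theta)=\log M$ and $\xi_n(\theta)=-\log\nu_n$ for $n\ge1$. We first show that
\begin{equation}\label{partial}
\xi_0+\dots+\xi_p\ \text{ is convex in $\theta$, for every }p\ge0.
\end{equation}
For $\eta>0$ and $\zeta\in\mathbb C$, define a compact operator on $\mathbb C\oplus L^2(0,1)$ by
\[
B_\zeta(\kappa,\psi)=\big(\sqrt\alpha\,\varphi(0),\,m^{\zeta/2}\varphi\big),\qquad\varphi(x)=\frac\kappa{\sqrt\eta}+\int_0^xr^{\zeta/2}\psi .
\]
By the min-max principle, the squared singular values of $B_\theta$ are the reciprocals of the eigenvalues $\nu_0(\eta)<\nu_1(\eta)<\cdots$ of \eqref{form}, for the cable $(m^\theta,r^\theta)$ and $\beta=-\eta$.

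The family $B_\zeta$ is entire, and $B_{\theta+iy}$ differs from $B_\theta$ by unitary factors on both sides. The norm of the exterior power $\bigwedge^{p+1}B_\zeta$ is the product of the $p+1$ largest singular values. By the three lines theorem,
\[
\log\eta-\sum_{n=0}^p\log\nu_n(\eta)
\]
is therefore convex in $\theta$. As $\eta\to0$ we have $\nu_n(\eta)\to\nu_n$. Also $D(s)+\eta u(0)=0$ at $s=-\nu_0(\eta)$, which gives $\eta/\nu_0(\eta)\to M$. This proves \eqref{partial}.

Let $I(t)=\int_{[0,t]}j$, with $I=0$ for $t<0$. This function is nondecreasing and log-concave, and $W(t)=M^{-1}\mathbb E\,I(t-\tau)$. For $\xi\in\R^{N+1}$ set
\[
H(t)=\mathbb E\,I\Big(t-\sum_{n=1}^Ne^{\xi_n}E_n\Big),\qquad F(\xi)=-\xi_0+\log H(t).
\]
The function $I(t-\sum e^{\xi_n+y_n})$ is log-concave in $(\xi,y)$, and $\log E_n$ has the log-concave density $\exp(y-e^y)$. By Pr\'ekopa's theorem, $F$ is concave.

The function $H$ is the convolution of $I$ with $N$ exponential densities. Differentiating the $n$-th density gives
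\[
\pi_n:=-\frac{\partial F}{\partial\xi_n}=\frac1{H(t)}\int_0^tH'(t-y)\exp(-e^{-\xi_n}y)\d y\quad(n\ge1),
\]
while $\pi_0:=-\partial F/\partial\xi_0=1$. If $\xi_1\ge\dots\ge\xi_N$, it follows that $\pi_0\ge\pi_1\ge\dots\ge\pi_N\ge0$.

Now take $\xi=\xi(\frac{\theta_1+\theta_2}2)$ and $\bar\xi=\frac12(\xi(\theta_1)+\xi(\theta_2))$, truncated at index $N$. By \eqref{partial}, the partial sums of $\bar\xi-\xi$ are nonnegative. Concavity of $F$ and summation by parts give
\[
\frac{F(\xi(\theta_1))+F(\xi(\theta_2))}2\le F(\bar\xi)\le F(\xi)-\sum_{n=0}^N\pi_n(\bar\xi_n-\xi_n)\le F(\xi).
\]
Letting $N\to\infty$ shows that the continuous function $\log W_\theta(t)$ is midpoint concave.
\end{proof}

The intermediate cables $(m^\theta,r^\theta)$ need not come from profiles. This does not matter, since we only use them for comparison.

\begin{lemma}\label{crit}
Let $t>0$. If $\Phi(\cdot,t)\ge0$ on $[0,1]$, the cylinder is the unique maximizer of $W(t)$ in $\A$. Otherwise it is not a local maximizer.
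\end{lemma}

\begin{proof}
Let $a\in\A$, with $(m,r)$ as in \eqref{mr}. A concave function lies below its tangent at $\theta=0$. So Lemmas \ref{conc} and \ref{var}, with $\dot m=\log m$ and $\dot r=-2\log b$, give
\begin{equation}\label{tangent}
\log\frac{W(t)}{W_0(t)}\le-\frac1{W_0(t)}\int_0^1\Big[\Phi(x,t)\log b+\tfrac12\Psi(x,t)\log(1+\varepsilon^2b'^2)\Big]\d x.
\end{equation}
Suppose $\Phi(\cdot,t)\ge0$ and $b\not\equiv1$. Then the right side is negative. This follows from $\Psi>0$ if $b$ is not constant, and from $\Phi(1,t)>0$ if it is.

Suppose instead that $\Phi(\cdot,t)$ is negative somewhere. Choose a smooth $h\ge0$ with $\int h\,\Phi(\cdot,t)<0$. The profiles $b=1+\theta h$ are admissible for small $\theta>0$, and they have $\dot m=h$, $\dot r=-2h$. Hence $\dot W(t)=-\int h\,\Phi(\cdot,t)>0$.
\end{proof}

\subsection{Study of the optimality condition}

\begin{lemma}\label{cross}
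Let $x\in[0,1]$ and $0<t<t'$. If $R(x,t)\ge0$, then $R(x,t')\ge0$. If $\Phi(x,t)\ge0$, then $\Phi(x,t')\ge0$.
\end{lemma}

\begin{proof}
The normalized eigenfunctions of the cylinder are $c_n\cos\omega_n(1-x)$, where $\nu_n=\omega_n^2$ and $\sin\omega_n=-\alpha\omega_n\cos\omega_n$. Put
\[
K(y,t)=\sum_{n\ge0}c_n^2e^{-\nu_nt}\cos\omega_ny,\qquad 0\le y\le2.
\]
Then $K(y,t)=k_0(1-y,1,t)$ for $y\le1$, and
\begin{equation}\label{RK}
2R(x,t)=3K(2-2x,t)-K(0,t).
\end{equation}

\emph{Total positivity.} The kernel $k_0$ is the continuous transition density, with respect to $\mm$, of a Brownian motion reflected at $1$ and sticky at $0$ (reflected at $0$ if $\alpha=0$). For a strong Markov process on an interval with continuous paths, the Karlin--McGregor theorem \cite{KM} gives
\[
k_0(x_1,y_1,t)\,k_0(x_2,y_2,t)\ge k_0(x_1,y_2,t)\,k_0(x_2,y_1,t)\qquad(x_1\le x_2,\ y_1\le y_2).
\]
In particular $k_0(0,x,t)k_0(x,1,t)\ge w_0(t)k_0(x,x,t)>0$, so $K(y,t)>0$ for $y\le1$. Moreover
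\[
\frac{k_0(x,1,t')}{k_0(x,1,t)}=\int\frac{k_0(x,y,t)}{k_0(x,1,t)}\,k_0(y,1,t'-t)\d\mm(y)
\]
is nonincreasing in $x$. In other words,
\begin{equation}\label{lam}
\lambda(y)=K(y,t')/K(y,t)\ \text{ is positive and nondecreasing on }[0,1].
\end{equation}
For $x\ge1/2$, \eqref{RK} and \eqref{lam} give $R(x,t')\ge\lambda(2-2x)R(x,t)$.

\emph{Reflection across the soma.} For $x<1/2$ the point $2-2x$ lies outside $[0,1]$. Put $d=1-2x$. We claim that there is a probability measure $\varpi$ on $[2x,1]$, independent of $t$, such that
\begin{equation}\label{refl}
K(1+d,t)+K(1-d,t)=2\int K(y,t)\d\varpi(y).
\end{equation}
If $\alpha=0$, then $\omega_n=n\pi$ and we take $\varpi=\delta_{2x}$. If $\alpha>0$, the equation for $\omega_n$ shows that $g(d)=\cos\omega_n\cos\omega_nd$ solves $g+\alpha g'=\cos\omega_n(1-d)$. Hence
\[
\cos\omega_n\cos\omega_nd=e^{-d/\alpha}\cos\omega_n+\frac1\alpha\int_{1-d}^1e^{-(y-1+d)/\alpha}\cos\omega_ny\d y.
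\]
The right side is the mean of $\cos\omega_ny$ for a probability measure $\varpi$ which does not depend on $n$. Multiplying by $2c_n^2e^{-\nu_nt}$ and summing gives \eqref{refl}. Therefore
\[
2R(x,t)=6\int K(y,t)\d\varpi(y)-3K(2x,t)-K(0,t).
\]
The positive term involves only points $y\ge2x$, and the negative terms only points $y\le2x$. By \eqref{lam}, $R(x,t')\ge\lambda(2x)R(x,t)$. This proves the first assertion.

\emph{Convolution.} Let $t_0=\inf\{y>0:R(x,y)\ge0\}$. Then $R(x,\cdot)$ is negative before $t_0$ and nonnegative after $t_0$. If $\Phi(x,t)\ge0$, then $t>t_0$. Since $W_0'$ is log-concave, $\Lambda(y)=W_0'(t'-y)/W_0'(t-y)$ is nondecreasing on $[0,t)$. Hence
\[
\Phi(x,t')\ge\int_0^t\Lambda(y)W_0'(t-y)R(x,y)\d y\ge\Lambda(t_0)\Phi(x,t)\ge0.\qedhere
\]
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{tip}]
Define
\begin{equation}\label{tstar}
t_*=\inf\{t>0:\ \Phi(x,t)\ge0\text{ for all }x\in[0,1]\}.
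\end{equation}
By \eqref{RK},
\begin{equation}\label{mid}
2R(\tfrac12,t)=3w_0(t)-k_0(1,1,t).
\end{equation}
This is an increasing function of $t$, and it is negative near $0$. So $t_*>0$. By Lemma \ref{cross} and continuity, $\Phi(\cdot,t)\ge0$ holds exactly when $t\ge t_*$. Lemma \ref{crit} now gives the two alternatives.

Let $i_0=\delta$. Then $\Phi$ depends only on $\alpha$. We have
\[
|R(x,t)-1/M|\le2\sum_{n\ge1}c_n^2e^{-\nu_nt},
\]
and the right side is integrable on $(0,\infty)$. The function $w_0'$ is bounded, tends to $0$ and has integral $1/M$. Therefore $\Phi(x,t)\to M^{-2}$ uniformly in $x$ as $t\to\infty$, and $t_*$ is finite.

Let moreover $\alpha=0$. Letting $t'\to\infty$ in \eqref{lam} shows that $K(\cdot,t)$ is nonincreasing on $[0,1]$. It is also symmetric about $1$. So $R(\cdot,t)$ and $\Phi(\cdot,t)$ are smallest at $x=1/2$. By \eqref{Rhat},
\[
\hat\Phi(\tfrac12,s)=\frac{3-\cosh z}{2\sinh^2z}=\sum_{n\ge1}\big(1+2(-1)^n\big)\,ne^{-nz}.
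\]
The function $e^{-nz}$ is the transform of $nq^{n^2}/(2\sqrt\pi\,t^{3/2})$, where $q=e^{-1/(4t)}$. Since $t_*(0)$ is the first positive zero of $\Phi(\frac12,\cdot)$, we obtain \eqref{theta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{peak}(1)]
The function $w_0$ is log-concave and analytic on $(0,\infty)$, and it increases from $0$ to $1/M$. Hence $w_0'/w_0$ decreases strictly from $+\infty$ to $0$. The response $ce^{-L^2t}w_0(t)$ of the cylinder has its peak at the time $t_L$ where $w_0'/w_0=L^2$. Define
\[
L_*^2=w_0'(t_*)/w_0(t_*),
\]
so that $L\le L_*$ if and only if $t_L\ge t_*$.

If $L>L_*$, Theorem \ref{tip} provides profiles arbitrarily close to $a_0$ with $\Pi(a)\ge v_a(\ell,t_L)>\Pi(a_0)$.

Let $L\le L_*$ and $a\in\A\setminus\{a_0\}$. Write the peak time of $v_a(\ell,\cdot)$ as $t_Le^\kappa$, and let $w_\theta$ correspond to $(m^\theta,r^\theta)$. Dividing $r$ by a constant multiplies all the $\nu_n$ by that constant and leaves $M$ unchanged. Lemma \ref{conc}, applied to the cable $(m,e^{-\kappa}r)$, therefore shows that
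\[
\theta\longmapsto\log w_\theta(t_Le^{\kappa\theta})-L^2t_Le^{\kappa\theta}
\]
is concave. In its derivative at $\theta=0$, the terms containing $\kappa$ cancel by the definition of $t_L$. What remains is the right side of \eqref{tangent} at $t=t_L$, which is negative. Comparing $\theta=1$ with $\theta=0$ gives $\Pi(a)<\Pi(a_0)$.

To bound $L_*$, let $X$ be a random variable with density $w_0'(t_*-y)/w_0(t_*)$ on $(0,t_*)$. By log-concavity,
\[
\mathbb P(X>y)=w_0(t_*-y)/w_0(t_*)\le e^{-L_*^2y}.
\]
Since the function \eqref{mid} is increasing,
\[
0\le\frac{\Phi(\frac12,t_*)}{w_0(t_*)}=\mathbb E\,R(\tfrac12,X)\le L_*^2\,\hat R(\tfrac12,L_*^2).
\]
By \eqref{Rhat}, this gives $\cosh L_*+\alpha L_*\sinh L_*\le3$.

For $\alpha=0$ we have $\hat w_0=1/(z\sinh z)$, so $w_0(t)=2(\pi t)^{-1/2}\sum q^{n^2}$, the sum being over odd $n\ge1$. With sums over the same set,
\begin{equation}\label{Lzero}
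L_*(0)^2=\frac1{4t_*(0)^2}\,\frac{\sum n^2q_*^{n^2}}{\sum q_*^{n^2}}-\frac1{2t_*(0)}\approx1.099.
\end{equation}
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{peak}(2)]
By \eqref{rep} and \eqref{green}, $J(a)=c/(D-\beta u(0))$, evaluated at $s=L^2$. Since $\alpha L^2-\beta=\tilde\alpha L^2$, this equals $c/D(L^2)$ once $\alpha$ is replaced by $\tilde\alpha$. We make this replacement in all the functions below.

For $j(t)=e^{L^2t}$ we have $e^{-L^2t}W(t)\to1/D(L^2)$ as $t\to\infty$. By Lemma \ref{conc}, $-\log D(L^2)$ is concave along $(m^\theta,r^\theta)$. Its first variation at the cylinder is given by \eqref{dlog}. The proof of Lemma \ref{crit} thus applies, with $L^2\hat R(x,L^2)$ in place of $\Phi/W_0$ and $L^2\hat k_0(x,x,L^2)>0$ in place of $\Psi/W_0$. The resulting condition is $\hat R(\cdot,L^2)\ge0$ on $[0,1]$. By \eqref{Rhat}, this is \eqref{steady}.
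\end{proof}

\appendix
\section{Differentiation under the inversion integral}\label{app}
Let $\operatorname{Re}s=1$. The constants below are locally uniform in $\theta$. Integration by parts gives
\begin{align*}
\operatorname{Re}\frac{\bar\chi\chi'}r(x)&=\alpha+\int_0^x\Big(\frac{|\chi'|^2}r+m|\chi|^2\Big),\\
-\operatorname{Re}\frac{\bar uu'}r(x)&=\int_x^1\Big(\frac{|u'|^2}r+m|u|^2\Big).
\end{align*}
So $|\chi|$ is nondecreasing and $|u|$ is nonincreasing. Integrating the differential equation then yields $|\chi'/r|\le M|s||\chi|$ and $|u'/r|\le M|s||u|$.

Fix $x$, and let $\psi$ equal $\chi/\chi(x)$ on $[0,x]$ and $u/u(x)$ on $[x,1]$. Since $\psi(x)=1$, the two identities and Sobolev's inequality give
\[
\operatorname{Re}\frac{D}{u(x)\chi(x)}=\int_0^1\frac{|\psi'|^2}r+\int|\psi|^2\d\mm\ge\frac1C.
\]
Hence $|u\chi|\le C|D|$, and \eqref{dD} gives $|\partial_\theta D|\le C|s|^2|D|$. Every factor of the product \eqref{prod} has modulus at least one. Keeping only the first three gives $|D|\ge|s|^4/C$. Thus $\partial_\theta(1/D)$ and $s/D$ are $O(|s|^{-2})$. By dominated convergence,
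\[
w_\theta(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=1}\frac{e^{st}}{D_\theta(s)}\d s
\]
is of class $C^1$ in $(\theta,t)$ and may be differentiated under the integral sign.

\end{document}
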